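# A Short Convergence Proof for Adaptive Attitude Control of Foldable Quadrotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patnaik and Zhang model a foldable quadrotor as a rigid body whose unknown inertia switches among finitely many values, and propose an adaptive attitude controller for it. We give a short, self-contained proof that the tracking errors of this controller converge to zero. We assume bounded reference angular velocity and acceleration, physically consistent inertias and initial estimates, and one gain inequality that is weaker than theirs. Finitely many switches need no further condition. For infinitely many, the errors at the switching instants must contract, as in their switching rule. The proof uses a single function that decreases between switches and has summable jumps, and it does not restrict the initial attitude. It extends to bounded disturbances if the parameter of the robust term stays below its threshold by a fixed factor. An example shows that this margin cannot simply be omitted.

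## I. Introduction

A foldable quadrotor changes its inertia in flight, so its attitude controller must tolerate both parameter errors and changes of configuration. Patnaik and Zhang [1] treat the vehicle as a switched system and keep one inertia estimate for each configuration. Their main result [1, Prop. 8] is that the tracking errors tend to zero if each switch waits until the errors have shrunk by a prescribed ratio. It builds on a result for one configuration [1, Prop. 5] and has a variant for disturbances [1, Prop. 12].

For a single rigid body, adaptive tracking by a Lyapunov function with a cross term goes back to Koditschek [2]. The proof in [1] follows that of Lee [3]. It compares the attitude error function with the square of its gradient, and then tests several matrices for positive definiteness. Switching is handled by a theorem on multiple Lyapunov functions [4]. However, that theorem assumes globally asymptotically stable subsystems. The adaptive loops lack this property, since their estimates need not approach the true inertia.

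In switched adaptive control of linear plants, it is standard to put the estimation errors of all modes into one Lyapunov function [5], [6]. Lyapunov-like functions that may grow at switches are also well established [7]. For aerial manipulators, a recent switched design obtains ultimate boundedness under an average dwell time [8], with a different controller. We know of no later proof of the result of [1].

This letter proves that result from two observations. First, giving the attitude error function the weight $k_R+ck_\Omega$ removes the mixed term from the derivative, a device found in the quaternion analysis of Wen and Kreutz-Delgado [9]. Second, when all estimation errors are included, a switch changes the function by at most a constant times the squared tracking error, and the switching rule makes these squares summable. We treat three cases: 1) a known model, which supplies the basic inequality; 2) unknown inertia, where we recover Propositions 5 and 8 of [1] for references with bounded angular velocity and acceleration; and 3) added disturbances, where we prove Proposition 12 of [1] with a margin added to its hypothesis. The dwell-time formula for known inertia and the trajectory planner of [1] are not considered.

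Sections II and III fix the model and the errors, and Section IV contains the proof. Section V matches our hypotheses to those of [1], and Section VI concludes. The Appendix holds two complements that the proof does not use.

## II. Problem Statement

The attitude $R\in\mathsf{SO}(3)$ and angular velocity $\Omega\in\mathbb R^3$ obey

$$\dot R=R\hat\Omega,\qquad H_\sigma\dot\Omega=(H_\sigma\Omega)\times\Omega+u+\Delta. \tag{1}$$

Here $u$ is the control torque, $\Delta$ is a disturbance, $\hat xy=x\times y$, and $\vee$ will denote the inverse of the hat map. The inertia matrices $H_1,\dots,H_m$ are symmetric and positive definite. Let $\Lambda_p$ be the largest eigenvalue of $H_p$, let $\Lambda=\max_p\Lambda_p$, and let $\lambda>0$ be the smallest eigenvalue of any $H_p$.

The switching signal $\sigma:[0,\infty)\to\{1,\dots,m\}$ is right-continuous, piecewise constant and known to the controller. Put $t_0=0$, and let $t_1<t_2<\cdots$ be its discontinuities. They are either finite in number or tend to infinity. Both $R$ and $\Omega$ are continuous at these instants.

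*Assumption 1:* The reference satisfies $\dot R_d=R_d\hat\Omega_d$, where $\Omega_d$ is continuously differentiable and $\Omega_d,\dot\Omega_d$ are bounded.

## III. Error Definitions

Let $G=\mathrm{diag}[g_1,g_2,g_3]$ have distinct positive entries, and put $g=\frac12\mathrm{tr}[G]$ and $Q=R_d^TR$. The errors of [1], [3] are

$$\Phi=\tfrac12\mathrm{tr}[G(I-Q)],\qquad e_R=\tfrac12(GQ-Q^TG)^\vee,\qquad e_\Omega=\Omega-Q^T\Omega_d .$$

We write $z=(e_R,e_\Omega)\in\mathbb R^6$. The geometry we need follows from expressing $e_R$ as a sum of cross products, as in [10].

*Lemma 2:* We have $\Phi\ge0$, $\ \dot\Phi=e_R\cdot e_\Omega$, $\ \|e_R\|\le g$ and $\|\dot e_R\|\le g\|e_\Omega\|$.

*Proof:* Let $a_1,a_2,a_3$ be the standard basis. Since $\dot Q=Q\hat\Omega-\hat\Omega_dQ=Q\hat e_\Omega$, the unit vectors $v_i=Q^Ta_i$ satisfy $\dot v_i=v_i\times e_\Omega$. From $GQ=\sum_ig_ia_iv_i^T$ and $(av^T-va^T)^\vee=v\times a$ we get

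$$\Phi=\tfrac12\sum_ig_i(1-a_i\cdot v_i),\qquad e_R=\tfrac12\sum_ig_i\,v_i\times a_i. \tag{2}$$

All four claims follow term by term. The second uses $-a_i\cdot(v_i\times e_\Omega)=(v_i\times a_i)\cdot e_\Omega$. ∎

Identify a symmetric matrix $H$ with the vector $h\in\mathbb R^6$ of its independent entries. Define the regressor $Y\in\mathbb R^{3\times6}$ by

$$Yh=(H\Omega)\times\Omega-H\alpha_D,\qquad \alpha_D=\tfrac{d}{dt}(Q^T\Omega_d)=Q^T\dot\Omega_d-\Omega\times Q^T\Omega_d .$$

Then (1) gives

$$H_\sigma\dot e_\Omega=Yh_\sigma+u+\Delta. \tag{3}$$

By Assumption 1, $Y$ is bounded whenever $e_\Omega$ is.

## IV. Controller Design and Stability Analysis

Throughout, $k_R,k_\Omega,c$ are positive constants with

$$cg\Lambda<k_\Omega. \tag{4}$$

Put $e_A=e_\Omega+ce_R$ and

$$N_p=ck_R\|e_R\|^2+(k_\Omega-cg\Lambda_p)\|e_\Omega\|^2 .$$

Then $N_p\ge w\|z\|^2$ for every $p$, where $w=\min\{ck_R,\ k_\Omega-cg\Lambda\}>0$.

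### A. Case with a known model, $\Delta=0$

In mode $p$, the torque $u=-k_Re_R-k_\Omega e_\Omega-Yh_p$ turns (3) into

$$H_p\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega+d \tag{5}$$

with $d=0$. The other two cases differ only in the residual torque $d$, so we leave it arbitrary. Define

$$U_p=\tfrac12e_\Omega^TH_pe_\Omega+c\,e_R^TH_pe_\Omega+(k_R+ck_\Omega)\Phi .$$

*Lemma 3:* We have $U_p\ge\frac12\lambda\|e_\Omega\|^2-cg\Lambda\|e_\Omega\|$. Along (5), $\dot U_p\le-N_p+e_A\cdot d$.

*Proof:* The lower bound follows from $\Phi\ge0$ and $\|e_R\|\le g$. By Lemma 2 and (5),

$$\begin{aligned}\dot U_p&=e_A\cdot H_p\dot e_\Omega+c\,\dot e_R^TH_pe_\Omega+(k_R+ck_\Omega)\,e_R\cdot e_\Omega\\&=-ck_R\|e_R\|^2-k_\Omega\|e_\Omega\|^2+c\,\dot e_R^TH_pe_\Omega+e_A\cdot d,\end{aligned}$$

and $\dot e_R^TH_pe_\Omega\le g\Lambda_p\|e_\Omega\|^2$. ∎

In particular, $U_p$ is bounded below, and an upper bound on $U_p$ bounds $e_\Omega$.

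### B. Case with unknown inertia, $\Delta=0$

#### 1) Individual subsystems

Let $P(h)$ be the pseudo-inertia $\frac12\mathrm{tr}[H]I-H$. The choice $P(h)=H$ works equally well, as we use only that $P$ is a linear bijection onto the symmetric matrices. Call $h$ *physically consistent* if $P(h)\succ0$. On this open set, $\psi(h)=-\log\det P(h)$ is smooth and has a positive definite Hessian.

*Assumption 4:* Every true parameter $h_p$ and every initial estimate $\hat h_p(0)$ is physically consistent.

The controller of [1], whose update law comes from [11], is

$$u=-k_Re_R-k_\Omega e_\Omega-Y\hat h_\sigma,\qquad \dot{\hat h}_p=\begin{cases}(\nabla^2\psi(\hat h_p))^{-1}Y^Te_A,&p=\sigma,\\0,&p\ne\sigma.\end{cases} \tag{6}$$

Each estimate thus resumes from its last value when its mode returns. Following [11], we measure its error by the Bregman divergence

$$D_p=\psi(h_p)-\psi(\hat h_p)-(h_p-\hat h_p)\cdot\nabla\psi(\hat h_p)=\sum_{i=1}^3(\ell_i-\log\ell_i-1),$$

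where $\ell_i>0$ are the eigenvalues of $P(\hat h_p)^{-1}P(h_p)$. Hence $D_p\ge0$. An upper bound on $D_p$ confines the $\ell_i$ to an interval $[\ell_-,\ell_+]\subset(0,\infty)$, that is,

$$P(h_p)/\ell_+\preceq P(\hat h_p)\preceq P(h_p)/\ell_- .$$

It therefore confines $\hat h_p$ to a compact set of physically consistent parameters.

While mode $p$ is active, (5) holds with $d=Y(h_p-\hat h_p)$, and

$$\dot D_p=(\hat h_p-h_p)^T\nabla^2\psi(\hat h_p)\dot{\hat h}_p=-e_A\cdot Y(h_p-\hat h_p). \tag{7}$$

Adding Lemma 3 gives

$$\tfrac{d}{dt}(U_p+D_p)\le-N_p. \tag{8}$$

So the state stays in a compact subset of its domain between consecutive switches, and solutions exist for all $t\ge0$.

#### 2) The switched system

*Assumption 5:* There are a constant $\kappa\in[0,1)$, a finite set $F$ of indices, and a one-to-one map $k\mapsto k'$ with $k'<k$, defined for the switching indices $k\notin F$, such that

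$$\|z(t_k)\|^2\le\kappa\,\|z(t_{k'})\|^2. \tag{9}$$

This covers the switching rule of [1], as Section V explains. It holds automatically for finitely many switches, since $F$ may then contain every index.

We use the following form of Barbălat's lemma, with the averaging proof of [12].

*Lemma 6:* Let $f$ be absolutely integrable on $[0,\infty)$. If $f$ is Lipschitz, or is a Lipschitz function plus a function with a finite limit at infinity, then $f(t)\to0$.

*Proof:* For every $\varepsilon>0$,

$$|f(t)|\le\frac1\varepsilon\int_t^{t+\varepsilon}|f(s)|\,ds+\sup_{t\le s\le t+\varepsilon}|f(s)-f(t)| .$$

Hence $\limsup_{t\to\infty}|f(t)|\le L\varepsilon$, where $L$ is the Lipschitz constant. ∎

***Proposition 7 (main result):*** *Consider (1) with $\Delta=0$ under the controller (6). Suppose that (4) and Assumptions 1, 4 and 5 hold. Then, for any initial attitude and angular velocity, $e_R\to0$ and $e_\Omega\to0$ as $t\to\infty$. Each estimate remains in a compact set of physically consistent parameters.*

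*Proof:* Let $S_n=\sum_{k\le n}\|z(t_k)\|^2$. Since $k\mapsto k'$ is one-to-one and $k'<k$, summing (9) gives

$$S_n\le\sum_{k\in F,\ k\le n}\|z(t_k)\|^2+\kappa S_n. \tag{10}$$

Therefore $S=\sum_k\|z(t_k)\|^2$ is finite. Now consider

$$V=U_\sigma+\sum_{p=1}^mD_p .$$

The inactive estimates are constant, so (8) gives $\dot V\le-w\|z\|^2$ between switches. At a switch from $p$ to $q$, neither $\Phi$ nor any of the divergences jumps. As $\|H_q-H_p\|\le\Lambda$, the jump of $V$ is

$$\tfrac12(e_\Omega+2ce_R)^T(H_q-H_p)e_\Omega\le K\|z\|^2,\qquad K=\tfrac12(1+c)\Lambda .$$

Consequently, for all $t\ge0$,

$$V(t)+w\int_0^t\|z\|^2ds\ \le\ V(0)+K\sum_{t_k\le t}\|z(t_k)\|^2\ \le\ V(0)+KS. \tag{11}$$

Since $U_\sigma$ is bounded below and $D_p\ge0$, this bounds $U_\sigma$, every $D_p$ and the integral. So $z$ is bounded and square integrable, and the estimates stay in compact sets as claimed. By Lemma 2 and (5), $\dot z$ is bounded, uniformly over all intervals between switches. As $z$ is continuous, $\|z\|^2$ is Lipschitz, and Lemma 6 gives $z\to0$. ∎

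*Remark 8:* A constant $\sigma$ gives the result for an individual subsystem. Thus (9) can always be met by waiting, provided $\kappa>0$ and $z(t_{k'})\ne0$. The proof uses Assumption 5 only to show that $S$ is finite, so any switching rule with that property is admissible.

### C. Case with unknown inertia and disturbances, $\Delta\ne0$

*Assumption 9:* The disturbance is measurable, and $\|\Delta\|\le\delta_R$ for a known constant $\delta_R$.

As in [1], add to the torque in (6) the term

$$\mu=-\Big(\delta_R-\frac{\eta}{\|e_A\|}\Big)\frac{e_A}{\|e_A\|}, \tag{12}$$

where $\eta$ may vary with time. Where $e_A=0$, we allow $\mu$ to take any value. This feedback is discontinuous, so by a solution we mean a locally absolutely continuous trajectory on $[0,\infty)$ that satisfies the equations almost everywhere. Like [1], we do not address the existence of solutions for this law.

*Proposition 10:* Suppose that (4) and Assumptions 1, 4, 5 and 9 hold, and that $\eta\le\theta N_\sigma$ at all times for a constant $\theta\in[0,1)$. Then the conclusions of Proposition 7 hold for every solution of (1) under (6) with (12) added.

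*Proof:* The residual $d$ gains the term $\mu+\Delta$. The product $e_A\cdot(\mu+\Delta)$ is at most $\eta$ if $e_A\neq0$ and is zero otherwise, so it never exceeds $\theta N_\sigma$. Hence (11) holds with $(1-\theta)w$ in place of $w$. As before, $z$ is bounded and square integrable, and the estimates stay in compact sets. Lemmas 2 and 6 give $e_R\to0$.

Since $\mu$ may be unbounded, $e_\Omega$ needs one more step. The function $V(t)-K\sum_{t_k\le t}\|z(t_k)\|^2$ is nonincreasing and bounded below, so $V$ has a finite limit. By Lemma 2 and (7), $\Phi$ and the $D_p$ are Lipschitz in time. Lemma 6 therefore applies to

$$\tfrac12e_\Omega^TH_\sigma e_\Omega+c\,e_R^TH_\sigma e_\Omega=V-(k_R+ck_\Omega)\Phi-\sum_pD_p ,$$

whose absolute value is at most $K\|z\|^2$. The left side thus tends to zero. Its second term also tends to zero, and so $e_\Omega\to0$. ∎

## V. Discussion

We now check that the results of [1] follow, and record where its statements need interpretation or correction.

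*Reference and update law.* Assumption 1 is not listed in [1]. It is the usual standing assumption, and [3] uses it tacitly to bound $\dot e_\Omega$. The update law [1, eq. (15)] carries a minus sign, and it coincides with (6) when the log-determinant there is read as $+\log\det P$. This is the sign for which the parameter terms cancel in (8).

*Gains.* The condition [1, eq. (17)] bounds $c$ by the least of three quantities in each mode. The second alone says $\sqrt2\,cg\Lambda_p<k_\Omega$, which implies (4). The other two are not needed, nor is the restriction $\Phi(0)<2$.

*Switching.* As defined in [1], $\sigma$ has finitely many discontinuities. For such signals Proposition 7 gives [1, Props. 5 and 8] with no switching condition at all.

For infinitely many switches, the rule [1, eq. (26)] is (9) with the ratio $\lambda_{\min}(W_{13}^p)/\lambda_{\max}(W_{23}^p)$. These two $2\times2$ matrices serve there as lower and upper bounds for the tracking part of the Lyapunov function. The first has the diagonal entry $\frac12\lambda_{\min}(H_p)$ and a nonzero off-diagonal entry, while the second must dominate the kinetic term. Hence

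$$\lambda_{\min}(W_{13}^p)<\tfrac12\lambda_{\min}(H_p)\le\tfrac12\Lambda_p\le\lambda_{\max}(W_{23}^p),$$

and the largest of the $m$ ratios is an admissible $\kappa$. Here we treat the prefactor $\frac12$ printed before $W_{23}^p$ as a misprint. With it the kinetic term is not dominated, and the same block appears without it in [1, eq. (32)].

The earlier instant in the rule can be read as the previous entry into the mode now being entered, the last exit from that mode, or the preceding switch. Under each reading, $k\mapsto k'$ is one-to-one and is defined for all but at most $m$ indices. Assumption 5 therefore covers all three.

*Robust term.* Proposition 12 of [1] asks for $0<\eta<q_\sigma$, where

$$q_p=ck_R\|e_R\|^2-ck_\Omega\|e_R\|\|e_\Omega\|+(k_\Omega-\sqrt2\,cg\Lambda_p)\|e_\Omega\|^2 .$$

A constant $\eta$ cannot satisfy this for all time if $z\to0$. For a varying $\eta$, the strict inequality does not ensure convergence (Appendix B). Since $q_p\le N_p$, Proposition 10 proves the statement under the corrected hypothesis $\eta\le\theta q_\sigma$ with $\theta<1$. The variant in the appendix of [1] reverses the sign of $\eta$, and it is covered by $\theta=0$.

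*Comparison of the proofs.* The route of [1], [3] uses the bounds $b_1\|e_R\|^2\le\Phi\le b_2\|e_R\|^2$, of which the upper one is only local. They are derived in [3] from Rodrigues' formula by symbolic computation. Section IV uses neither bound, and it needs no sublevel set, no definiteness test for the gains and no stability theorem for switched systems. One mode and many modes are both settled by the single inequality (11).

## VI. Conclusion

We gave a direct proof that the adaptive controller of [1] drives $e_R$ and $e_\Omega$ to zero, given bounded reference velocity and acceleration, physically consistent parameters, the gain condition (4), and finite or contracting switching. The same function handles bounded disturbances when the robust term keeps a fixed margin. The switching rule depends on the measured errors, and whether a dwell time fixed in advance suffices for this adaptive law is not settled here.

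## Appendix

### A. Stability of the desired state

The limit $e_R\to0$ does not by itself give $Q\to I$, because $e_R$ also vanishes at three half-turns [3]. Under the hypotheses of Proposition 7, we show that the state $Q=I$, $e_\Omega=0$, $\hat h_p=h_p$ is Lyapunov stable, uniformly over switching signals with given $\kappa$ and $|F|$. We also show that $Q\to I$ from nearby initial states.

By (2), $\Phi=\frac14\sum_ig_i\|v_i-a_i\|^2$ and $\|e_R\|\le\frac12\sum_ig_i\|v_i-a_i\|$. The Cauchy–Schwarz inequality gives $\|e_R\|^2\le2g\Phi$. With (4), this yields

$$U_p=\tfrac12e_A^TH_pe_A-\tfrac12c^2e_R^TH_pe_R+(k_R+ck_\Omega)\Phi\ \ge\ \tfrac12\lambda\|e_A\|^2+k_R\Phi .$$

So in every mode $V$ is positive definite about the stated point, and $\|z\|^2\le MV$ for a constant $M$. By (10) and (11),

$$V(t)\le B(t):=V(0)+\frac{K}{1-\kappa}\sum_{k\in F,\ t_k\le t}\|z(t_k)\|^2 .$$

Continuity of $z$ gives $\|z(t_k)\|^2\le MB(t_k^-)$, with the convention $B(0^-)=V(0)$. Each index in $F$ thus multiplies $B$ by at most $1+KM/(1-\kappa)$, and

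$$V(t)\le\Big(1+\frac{KM}{1-\kappa}\Big)^{|F|}V(0).$$

This proves stability.

If $e_R=0$, then $GQ$ is symmetric and $(GQ)^2=GQ(GQ)^T=G^2$. Hence $GQ$ commutes with $G^2$, which has distinct diagonal entries, so $Q$ is diagonal. It follows that either $Q=I$ or $\Phi\ge\min_{i\ne j}(g_i+g_j)$. For small $V(0)$, the bound $\Phi\le V/k_R$ excludes the second alternative at every limit point of $Q(t)$. Therefore $Q\to I$.

### B. The margin in Proposition 10 cannot be omitted

Take one mode with $H_1=I$, $\hat h_1(0)=h_1$, $R_d\equiv I$ and $\Delta\equiv\delta_Ra_3$. Choose $c$ so small that [1, eq. (17)] holds and $ck_\Omega<k_R$. For $\vartheta_0\in(0,\pi/2)$ and $\varepsilon>0$, consider

$$R=\exp(\vartheta\hat a_3),\qquad \vartheta(t)=\vartheta_0+\varepsilon e^{-k_\Omega t}.$$

Then $e_R=ra_3$, $e_\Omega=\omega a_3$ and $e_A=sa_3$, where

$$r=\tfrac12(g_1+g_2)\sin\vartheta,\qquad \omega=\dot\vartheta<0,\qquad s=\omega+cr .$$

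For small $\varepsilon$, both $r$ and $s$ are positive for all $t\ge0$. Since $\alpha_D=0$, the vector $Yh=(H\Omega)\times\Omega$ is orthogonal to $a_3$ for every $h$. Thus $Y^Te_A=0$, and the estimate stays exact.

Set $\eta=k_Rrs>0$. Then $\mu+\Delta=k_Re_R$, and the closed loop reduces to $\dot\omega=-k_\Omega\omega$, which the chosen trajectory satisfies. Moreover,

$$q_1-\eta=(k_R-ck_\Omega)\,r|\omega|+(k_\Omega-\sqrt2\,cg)\,\omega^2>0 .$$

So $0<\eta<q_1$ at all times, yet $\|e_R\|\to\frac12(g_1+g_2)\sin\vartheta_0>0$. Taking $\vartheta_0$ and $\varepsilon$ small makes both $\eta$ and the initial error as small as desired.
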